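# Amortized relative entropies as strong converse bounds for finite-dimensional bipartite quantum interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties whose systems interact through a bidirectional channel can use it to generate entanglement or secret key. Das, Bäuml, and Wilde gave strong converse bounds for both tasks in terms of max-relative entropies. For every finite-dimensional bidirectional channel, we replace these by two quantities that are never larger: the amortized regularized Rains relative entropy for PPT-assisted entanglement generation, and the amortized relative entropy of entanglement for LOCC-assisted key agreement. Above these rates the fidelity of every adaptive protocol decays exponentially. The first bound is the exact capacity if the assistance is enlarged to all channels that raise the max-Rains relative entropy by a vanishing total amount. We also prove the strong converse property for the LOCC-assisted entanglement and key capacities of every finite-dimensional bipartite unitary. For a family of unitaries these capacities stay bounded, while both earlier bounds and the relative entropy to every free channel diverge.

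## I. Introduction

When two quantum systems are coupled to each other and to an environment, their joint evolution is a channel $\mathcal N_{A'B'\to AB}$. If Alice holds $A',A$ and Bob holds $B',B$, the channel is called bidirectional. Gates, noisy interactions, and point-to-point links are all of this form. We ask how much entanglement or secret key the parties can extract from $n$ uses. Between uses they may apply local operations and classical communication (LOCC) or, for entanglement generation, channels that completely preserve positivity of the partial transpose (PPT).

For a unitary $U$, the LOCC-assisted entanglement capacity is the largest increase $E^\uparrow(U)$ of the entropy of entanglement in one use [2, 3]. Kaur and Wilde [4] studied such increases, called amortized entanglement, for mixed-state measures. These arguments give weak converses, which exclude higher rates only at vanishing error. A strong converse excludes them at every fixed error below one.

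Das, Bäuml, and Wilde [1] bounded the strong converse capacities of every bidirectional channel:
$$\widetilde Q^{2\to2}_{\rm PPT}(\mathcal N)\le R^{2\to2}_{\max}(\mathcal N),\qquad \widetilde P^{2\to2}_{\rm LOCC}(\mathcal N)\le E^{2\to2}_{\max}(\mathcal N).\tag{1}$$
The first bound is a divergence between $\mathcal N$ and a free comparison map [5]. Fang and Fawzi [6] tightened it with the geometric Rényi divergence. The chain rule of [7] led to a bound by a regularized channel relative entropy [8]. The Rényi chain rule [9] and the recent continuity theorems [10] make that divergence a strong converse rate for any free comparison channel. Recent strong converses also cover unassisted point-to-point channels [11] and the squashed-entanglement bound on PPT distillation of states [12].

In this paper we prove that, for every finite-dimensional $\mathcal N$,
$$\widetilde Q^{2\to2}_{\rm PPT}(\mathcal N)\le R^\infty_A(\mathcal N),\qquad \widetilde P^{2\to2}_{\rm LOCC}(\mathcal N)\le \inf_k\tfrac1kE_{R,A}(\mathcal N^{\otimes k}).\tag{2}$$
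Here $R_A^\infty$ is the amortized regularized Rains relative entropy, and $E_{R,A}$ is the amortized relative entropy of entanglement. These bounds never exceed (1) or the channel-divergence bounds just described. The first is attained under a larger class of assisting channels, so no argument using only the monotonicity of $R_{\max}$ can improve it. For every finite-dimensional unitary we prove that
$$Q^{2\to2}_{\rm LOCC}=\widetilde Q^{2\to2}_{\rm LOCC}=P^{2\to2}_{\rm LOCC}=\widetilde P^{2\to2}_{\rm LOCC}=E^\uparrow .\tag{3}$$
An example shows that comparison with a free channel cannot give (3), even after regularization.

The difficulty is that the parties' memories have no dimension bound. An amortized Rényi measure of order $\alpha>1$ is a strong converse rate, but its limit as $\alpha\to1$ must be controlled uniformly in the memories. We do this with a cancellation between analytic functions, an idea from the commutator theorem of Rochberg and Weiss [13]. Earlier uses of complex interpolation for quantum entropies include [12, 14, 15].

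Section II sets notation and develops this estimate. Sections III and IV treat entanglement and secret key. Section V proves (3) and gives two separations from earlier bounds. Section VI lists what remains open.

## II. Preliminaries

### A. States, channels, and constants

All systems are finite-dimensional and logarithms are natural. Identities on the memories $L_A,L_B$ are left implicit. The *marginal* of a vector shared by Alice, Bob, and the environment Eve is the operator left after tracing out Eve. We write $\varpi$ for the maximally mixed state and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

For a channel $\mathcal N_{A'B'\to AB}$ and an error $\varepsilon\in(0,1)$, put
$$d=|A'||B'||A||B|,\quad \kappa=4+3\ln d,\quad \lambda=\ln\tfrac1{1-\varepsilon},\quad \zeta_n=16\kappa\sqrt{n\lambda}+4\kappa\lambda .$$
The choice $\theta=\min\{\sqrt{\lambda/n},2\}/(8\kappa)$ shows that
$$\min_{0<\theta\le1/(4\kappa)}\big(64n\kappa^2\theta+\lambda/\theta\big)\le\zeta_n.\tag{4}$$

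Let $V_{A'B'\to ABE}$ be an isometric extension of $\mathcal N$ with $|E|\le d$. An operator $T_{A'B'\to ABE}$ has at most $d^2$ entries. Its expansion in matrix units therefore satisfies
$$T=\sum_jc_j\,a_j\otimes b_j\otimes e_j,\qquad \sum_j|c_j|\le d\|T\|_2\le d^{3/2}\|T\|.\tag{5}$$
The same holds for $T^\dagger$.

### B. Entanglement measures and privacy test

Let $\Gamma$ denote transposition on Bob's systems, SEP the separable states, and $\mathrm{PPT}'=\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$. Minimizing the relative entropy $D(\rho\|\sigma)$ over $\mathrm{PPT}'$ gives $R(\rho)$ [16], and minimizing over SEP gives $E_R(\rho)$. Minimizing the sandwiched Rényi divergence $\widetilde D_\alpha$ over SEP gives $\widetilde E_\alpha(\rho)$. We also use
$$R^\infty(\rho)=\lim_m\tfrac1mR(\rho^{\otimes m}),\qquad W(\rho)=\min_{\sigma\ge\rho}\|\sigma^\Gamma\|_1,\qquad R_{\max}=\ln W.$$
The entropy of entanglement of a pure state is $S(\psi)$. The amortized version of a measure $\mathsf E$ is
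$$\mathsf E_A(\mathcal N)=\sup_{\rho_{L_AA'B'L_B}}\big[\mathsf E(\mathcal N(\rho))-\mathsf E(\rho)\big],$$
where the supremum includes memories of every finite size.

The maximally entangled state $\Phi_M$ of Schmidt rank $M$ satisfies $\operatorname{Tr}\Phi_M\sigma\le1/M$ on $\mathrm{PPT}'$ [16]. A private state $\gamma$ with $K$ key values has a projector $\Pi$, its privacy test, with $\operatorname{Tr}\Pi\sigma\le1/K$ on SEP and $\operatorname{Tr}\Pi\omega\ge F(\omega,\gamma)$ for all states $\omega$ [17, 18].

### C. Analytic curves

A *curve* is an analytic function with values in a Hilbert space. It is a *unit curve* if $\|f(0)\|=1$. Define an analytic pairing and a slope by
$$[g,f](z)=\langle g(-\bar z),f(z)\rangle,\qquad s(f)=-2\operatorname{Re}\langle f(0),f'(0)\rangle .$$
If $T$ is an isometry and $u(0)=Tf(0)$, differentiation gives
$$2\operatorname{Re}[u,Tf]'(0)=s(u)-s(f).\tag{6}$$

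**Lemma 1.** *Let $0<\theta\le1/(4\kappa)$, and let all curves be analytic near the disc $|z|\le1/\kappa$. Let $f$ be a unit curve in the input space of $V$. Let $\mathcal C$ be a family of unit curves in the output space whose values at $0$ exhaust the unit sphere, and let $u\in\mathcal C$ satisfy $u(0)=Vf(0)$. Suppose that, for all $g\in\mathcal C$,*

*(a) $|[g,Vf]|\le2$ and $|[g,u]|\le2$ on the disc;*

*(b) $|[g,u](2\theta)|\le1+4\kappa^2\theta^2$.*

*Then, for all $g\in\mathcal C$,*
$$|[g,Vf](\theta)|^2\le\exp\big(\theta[s(u)-s(f)]+64\kappa^2\theta^2\big).$$

**Proof.** Put $h=\kappa\theta\le1/4$ and $w=Vf'(0)-u'(0)$. The function $[g,Vf-u]$ is bounded by $4$, vanishes at $0$, and has derivative $\langle g(0),w\rangle$ there. Since $g(0)$ ranges over all unit vectors, Cauchy's estimates give $\|w\|\le4\kappa$. They also give
$$\big|[g,Vf-u](\theta)-\theta\langle g(0),w\rangle\big|\le4\sum_{j\ge2}h^j\le6h^2.$$
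For $G=[g,u]$, the same estimates give
$$\big|G(\theta)-\tfrac12G(0)-\tfrac12G(2\theta)\big|\le\sum_{j\ge2}(2h)^j\le8h^2.$$
Adding the two bounds and using (b), we obtain
$$|[g,Vf](\theta)|\le\tfrac12\big|\langle g(0),u(0)+2\theta w\rangle\big|+\tfrac12+16h^2 .$$
Because $x\le(1+x^2)/2$,
$$\tfrac12\|u(0)+2\theta w\|\le\tfrac12+\theta\operatorname{Re}\langle u(0),w\rangle+16h^2.$$
Finally, $2\operatorname{Re}\langle u(0),w\rangle=s(u)-s(f)$. Apply $1+x\le e^x$ and square. ∎

### D. Interpolation norms

Let $\|\cdot\|_+$ be a second norm on a Hilbert space, and let $\|\cdot\|_-$ be its dual under the inner product. We write $\|T\|_+$ for the operator norm induced by two $+$ norms. A bounded curve on the strip $|\operatorname{Re}z|<1$ is *admissible* if its boundary values satisfy $\|f(\pm1+it)\|_\pm\le1$ for almost every real $t$.

For admissible $f,g$, the maximum principle gives $|[g,f]|\le1$. In particular, $\|f(it)\|^2=[f,f](it)\le1$. The three-lines theorem then gives
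$$|[g,Tf](x+iy)|\le\|T\|^{1-x}\|T\|_+^{x},\qquad 0\le x<1.\tag{7}$$
For negative $x$, the same bound holds with $|x|$ and $T^\dagger$ on the right.

Calderón's duality theorem [19] states that, for $0\le\theta<1$,
$$\|\chi\|_\theta:=\min\{c\ge0:\chi=cf(\theta)\}=\max_g|\langle g(-\theta),\chi\rangle|,\tag{8}$$
where $f,g$ range over admissible curves. Allowing almost-everywhere boundary values in place of continuous ones changes neither side, because $|[g,f]|\le1$. Both extrema are then attained, by weak-* compactness. We use three consequences.

1. For $\chi\ne0$, optimizers in (8) are unit curves. After adjusting the phase of $g$, we have $[g,f](\theta)=1$. Hence $[g,f]\equiv1$, which forces $f(0)=g(0)$ to have norm one.
2. Each unit vector $\psi$ is $f(0)$ for exactly one admissible $f$, and we write $s(\psi)=s(f)$. Existence holds because the two formulas in (8) give $\|\psi\|_0\ge1$ and $\|\psi\|_0\le1$. Two such curves have $[g,f]\equiv1$, so they agree on the imaginary axis.
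3. By (7) and (8), $\|T\chi\|_\theta\le\|T\|^{1-\theta}\|T\|_+^\theta\|\chi\|_\theta$. If the $+$ norm is the Hilbert norm, then so is $\|\cdot\|_\theta$.

A choice of $+$ norms on all Alice–Bob–Eve spaces is *local* if $\|1\|_+=1$ on $\mathbb C$ and products of matrix units, as in (5), are contractions.

**Proposition 1.** *Fix local norms, let $\Delta=\sup_{\|\psi\|=1}[s(V\psi)-s(\psi)]$, and let $0<\theta\le1/(4\kappa)$. Then every vector $\chi$ satisfies*
$$\|V\chi\|_\theta^2\le e^{\theta\Delta+64\kappa^2\theta^2}\|\chi\|_\theta^2.\tag{9}$$
*Suppose further that $\chi=T_{n+1}VT_n\cdots VT_1(1)$, where the $T_i$ are isometries with $\prod_i\|T_i\|_+^2\le e^\delta$. Let $\Pi$ be a projector with $\|\Pi\xi\|^2\le\|\xi\|_+^2/M$ for all $\xi$. If $\|\Pi\chi\|^2\ge1-\varepsilon$, then*
$$\ln M\le n\Delta+\delta+64n\kappa^2\theta+\lambda/\theta.\tag{10}$$

**Proof.** By (5), $\|V\|_+$ and $\|V^\dagger\|_+$ are at most $d^{3/2}$. Thus (7) gives $|[g,Vf]|\le d^{3/(2\kappa)}\le2$ on $|z|\le1/\kappa$. Also $|[g,u]|\le1$. Lemma 1 therefore applies with $\mathcal C$ the admissible unit curves.

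Choose $f$ attaining the minimum in (8) for $\chi$, and $g$ attaining the maximum for $V\chi$. Then $|[g,Vf](\theta)|=\|V\chi\|_\theta/\|\chi\|_\theta$, which proves (9).

Now apply (9) to each $V$, and consequence 3 to each $T_i$. Apply consequence 3 also to $\Pi$, with the Hilbert norm on its target. The result is
$$1-\varepsilon\le M^{-\theta}e^{\theta\delta+n\theta\Delta+64n\kappa^2\theta^2},$$
which is (10). ∎

## III. Entanglement generation from bipartite interactions

### A. Amortized regularized Rains relative entropy

For a vector $\chi$ with marginal $\rho$, define the *Rains norm* $\|\chi\|_+=\sqrt{W(\rho)}$. Its unit ball consists of the vectors whose marginal lies below some $\sigma\in\mathrm{PPT}'$. This set is convex because $\chi\mapsto|\chi\rangle\langle\chi|$ is operator convex.

The norm is local. A contraction on Eve can only decrease the marginal, and conjugation by a product $a\otimes b$ of contractions preserves $\mathrm{PPT}'$.

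**Lemma 2.** *Let $\psi$ be a unit vector with marginal $\rho$. For the Rains norm, $s(\psi)=R^\infty(\rho)$. Moreover:*

*(i) $R^\infty$ is additive on tensor products and positive on states that are not PPT.*

*(ii) If $r>R^\infty(\rho)$, there are states $\rho_m$ with $\|\rho_m-\rho^{\otimes m}\|_1\to0$ and $W(\rho_m)\le e^{mr}$ for large $m$.*

*(iii) If $r<R^\infty(\rho)$, there are tests $0\le\Lambda_m\le I$ with $\operatorname{Tr}\Lambda_m\rho^{\otimes m}\to1$ and $\operatorname{Tr}\Lambda_m\sigma\le e^{-mr}$ on $\mathrm{PPT}'$ for large $m$.*

The Appendix contains the proof. Statements (i)–(iii) are known [20, 21], and they come out of the same argument.

**Remark 1.** Let $\mathcal M$ be a completely positive map on $k$ copies of the input, with $\|\Gamma\circ\mathcal M\circ\Gamma\|_\diamond\le1$. Then
$$kR_A^\infty(\mathcal N)\le R_A(\mathcal N^{\otimes k})\le D^{\rm reg}(\mathcal N^{\otimes k}\|\mathcal M),\tag{11}$$
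where $D^{\rm reg}$ is the regularized channel relative entropy with a reference system. For the first inequality, process $\rho^{\otimes km}$ one block at a time and let $m\to\infty$. For the second, note that $\mathcal M$ preserves $\mathrm{PPT}'$ and use the chain rule [7]:
$$D(\mathcal N^{\otimes k}(\rho)\|\mathcal M(\sigma))\le D(\rho\|\sigma)+D^{\rm reg}(\mathcal N^{\otimes k}\|\mathcal M).$$
Both $R_{\max}^{2\to2}$ and the geometric Rényi bound minimize larger divergences over such maps with $k=1$ [5, 6]. They are therefore at least $R_A^\infty$.

If $\mathcal N$ is PPT-simulable with resource state $\omega$, monotonicity and additivity give $R_A^\infty(\mathcal N)\le R^\infty(\omega)$. This covers the corresponding capacity bound of [1].

### B. Application to entanglement generation

#### 1. Protocols

An $(n,M,\varepsilon)$ protocol starts with no shared state and alternates $n+1$ assisting channels with $n$ uses of $\mathcal N$. Its output has fidelity at least $1-\varepsilon$ with $\Phi_M$. The capacity $Q^{2\to2}$ is the supremum of rates $\frac1n\ln M$ attainable with vanishing error. The strong converse capacity $\widetilde Q^{2\to2}$ is the infimum of rates above which the fidelity must tend to zero. A subscript names the assisting class.

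**Definition 1.** The *excess* of an assisting channel $\mathcal P$ is $\sup_\rho[R_{\max}(\mathcal P(\rho))-R_{\max}(\rho)]$. The excess of a protocol is the sum over its assisting channels.

Completely PPT-preserving channels map $\mathrm{PPT}'$ into itself, so PPT-assisted protocols have zero excess.

#### 2. Strong converse rate

**Theorem 1.** *For every finite-dimensional bidirectional channel, an $(n,M,\varepsilon)$ protocol of excess $\delta$ satisfies*
$$\ln M\le nR_A^\infty(\mathcal N)+\delta+\zeta_n .$$
*In particular, $\widetilde Q^{2\to2}_{\rm PPT}(\mathcal N)\le R_A^\infty(\mathcal N)$.*

**Proof.** Extend each assisting channel to an isometry $T_i$, giving its environment to Eve. In the Rains norm, $\prod_i\|T_i\|_+^2\le e^\delta$ and $\|\Phi_M\xi\|^2\le\|\xi\|_+^2/M$. Lemma 2 gives $\Delta=R_A^\infty(\mathcal N)$. Now use (10) and (4). ∎

**Remark 2.** Suppose that $\delta=0$ and that the rate exceeds $\Delta$ by at least $r\in(0,32\kappa]$. Taking $\theta=r/(128\kappa^2)$ in (10) gives
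$$1-\varepsilon\le\exp\!\big(-nr^2/(256\kappa^2)\big).\tag{12}$$

#### 3. Achievability at vanishing excess

**Theorem 2.** *For every finite-dimensional bidirectional channel, each positive rate below $R_A^\infty(\mathcal N)$ is achieved by protocols whose error and excess tend to zero. For protocols of vanishing excess, the capacity and the strong converse capacity therefore both equal $R_A^\infty(\mathcal N)$.*

**Proof.** We combine the test-and-prepare maps of Brandão and Plenio [22] with the recycling argument of [2].

Suppose that $R^\infty(\tau)<r_1<r_2<R^\infty(\omega)$. By Lemma 2, choose approximations $\tau_m$ at rate $r_1$ and tests $\Lambda_m$ for $\omega$ at rate $r_2$. Set
$$\mathcal P(X)=\operatorname{Tr}[\Lambda_mX]\,\tau_m+\operatorname{Tr}[(I-\Lambda_m)X]\,\varpi .$$
For $X\ge0$, we have $\operatorname{Tr}X\le W(X)$ and $\operatorname{Tr}\Lambda_mX\le e^{-mr_2}W(X)$. Since $W$ is subadditive,
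$$W(\mathcal P(X))\le(1+e^{-m(r_2-r_1)})W(X).$$
Thus $\omega^{\otimes m}$ can be converted to $\tau^{\otimes m}$ with vanishing error and excess.

Fix $0<r<R_A^\infty(\mathcal N)$. Choose $\rho$ with $R^\infty(\mathcal N(\rho))>R^\infty(\rho)+r$, and a pure state $\varphi$ with $R^\infty(\varphi)=S(\varphi)=r$. The Choi state $J$ of $\mathcal N$ is not PPT, since otherwise $R_A^\infty(\mathcal N)=0$. Hence $kR^\infty(J)>R^\infty(\rho)$ for some $k$.

The parties spend $km$ uses preparing $J^{\otimes km}$ and convert it to $\rho^{\otimes m}$. In round $j=0,\dots,\ell-1$, they use the channel $m$ times and perform the conversion
$$(\mathcal N(\rho)\otimes\varphi^{\otimes j})^{\otimes m}\longrightarrow(\rho\otimes\varphi^{\otimes(j+1)})^{\otimes m},$$
which additivity permits. Finally they concentrate $\varphi^{\otimes\ell m}$ [23]. For fixed $\ell$, the error and excess vanish as $m\to\infty$, and the rate tends to $\ell r/(k+\ell)$. Let $\ell\to\infty$. The converse is Theorem 1. ∎

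## IV. Secret key agreement from bipartite interactions

### A. Amortized relative entropy of entanglement

For secret key we apply Lemma 1 directly to the sandwiched Rényi measure.

**Proposition 2.** *Let $0<\theta\le1/(4\kappa)$ and $\alpha=1/(1-\theta)$. Every state $\rho_{L_AA'B'L_B}$ satisfies*
$$\widetilde E_\alpha(\mathcal N(\rho))\le\widetilde E_\alpha(\rho)+E_{R,A}(\mathcal N)+64\kappa^2\theta .$$

**Proof.** Fix $0<\eta\le1$ and minimize over $\mathcal S=\mathrm{SEP}+\eta\varpi$, whose elements are invertible. This lowers $E_R$ and $\widetilde E_\alpha$ by amounts in $[0,\ln(1+\eta)]$. Powers of singular operators are taken on their supports. We use the probability densities
$$\beta_x(t)=\frac{\sin\pi x}{2x(\cosh\pi t+\cos\pi x)},\qquad \int\beta_x(t)e^{ivt}dt=\frac{\sinh xv}{x\sinh v},$$
with $\beta_0$ defined by continuity.

For a unit vector $\psi$ with marginal $\tau$, and $\sigma\in\mathcal S$, put
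$$f(z)=\sigma^{z/2}\tau^{-z/2}\psi,\qquad Y_f(t)=\sigma^{-(1-it)/2}\tau\sigma^{-(1+it)/2}.$$
Then $s(f)=D(\tau\|\sigma)$ and $\|f(it)\|=1$. The marginal of $f(1+it)$ is at most $\sigma$. Call $f$ *balanced* if, for $\nu=0$ or $\nu=\theta$,
$$\int\beta_\nu(t)\operatorname{Tr}[\xi Y_f(t)]\,dt\le1\quad\text{for all }\xi\in\mathcal S.\tag{13}$$
Since $Y_f\ge0$, the integral is then at most $\operatorname{Tr}\xi$ for every separable positive operator $\xi$.

*Step 1: optimizers give balanced curves.* Let $\chi$ purify $\rho$, and let $\sigma$ minimize $\widetilde D_\alpha(\rho\|\cdot)$ on $\mathcal S$. Set
$$Z=\sigma^{-\theta/2}\rho\sigma^{-\theta/2},\qquad c^2=\|Z\|_\alpha=e^{\theta\widetilde D_\alpha(\rho\|\sigma)},\qquad \tau=(Z/c^2)^\alpha .$$
The vector $\psi=c^{-1}\tau^{\theta/2}\sigma^{-\theta/2}\chi$ purifies $\tau$, and its curve satisfies
$$\chi=cf(\theta),\qquad\langle f(-\theta),\chi\rangle=c.\tag{14}$$
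The derivative of $\widetilde D_\alpha(\rho\|\cdot)$ at $\sigma$ in a direction $X$ is
$$\tfrac1\theta\operatorname{Tr}\big[\sigma^{\theta/2}\tau\sigma^{\theta/2}\,\partial_X\sigma^{-\theta}\big]=-\int\beta_\theta(t)\operatorname{Tr}[XY_f(t)]\,dt .$$
To check the equality, work in an eigenbasis of $\sigma$. The Fourier formula gives
$$\frac{(ab)^{\theta/2}(a^{-\theta}-b^{-\theta})}{\theta(a-b)}=-\int\beta_\theta(t)\,a^{-(1+it)/2}b^{-(1-it)/2}dt .$$
The derivative is nonnegative for $X=\xi-\sigma$, and $\operatorname{Tr}\sigma Y_f=1$. This proves (13) with $\nu=\theta$.

The same computation at $\theta=0$ shows that a minimizer of $D(\tau\|\cdot)$ gives a balanced curve through any purification of any state $\tau$.

*Step 2: balanced curves satisfy the hypotheses of Lemma 1.* If a vector $\phi$ has marginal at most $\xi$, the Cauchy–Schwarz inequality gives
$$|\langle g(-1+it),\phi\rangle|^2\le\operatorname{Tr}[\xi Y_g(t)].$$
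By (5) and operator convexity, the marginal of $Vf(1+it)$ is at most
$$d^{3/2}\sum_j|c_j|(a_j\otimes b_j)\sigma(a_j\otimes b_j)^\dagger.$$
This operator is separable, independent of $t$, and of trace at most $2d^3$. The same reasoning applies to $V^\dagger g(1+it)$.

Let $f,g,u$ be balanced. Let $(G,C)$ be either $([g,Vf],2d^3)$ or $([g,u],1)$. Then $G$ is bounded on the strip, $|G(it)|\le1$, and
$$\int\beta_\nu(t)|G(\pm1+it)|^2dt\le C,$$
with $\nu\in\{0,\theta\}$ depending on the sign.

For $0\le x\le1/4$, the explicit densities satisfy
$$e^{-2x^2}\le\frac{\sin\pi x}{\pi x}\le\frac{\beta_x(t)}{\beta_0(t)}\le\frac{\tan(\pi x/2)}{\pi x/2}\le e^{x^2},$$
and $\beta_0(t-y)\le e^{\pi|y|}\beta_0(t)$. Hirschman's form of the three-lines theorem (see [15]) states that
$$\ln|G(\pm x+iy)|\le x\int\beta_x(t-y)\ln|G(\pm1+it)|\,dt.$$
Jensen's inequality now yields
$$\ln|G(x+iy)|\le\tfrac{|x|}2\big(\ln C+x^2+\pi|y|+2\theta^2\big),\qquad|x|\le\tfrac14.$$
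On $|z|\le1/\kappa$ the bracket is at most $3\ln d+2\le\kappa$, which gives (a). For $C=1$ and $z=2\theta$, we get $|G|\le e^{6\theta^3}\le1+\theta^2$, which gives (b).

*Step 3: conclusion.* Construct $f$ from $\chi$ and $g$ from $V\chi$ as in Step 1, with constants $c_{\rm in}$ and $c_{\rm out}$. By (14), $[g,Vf](\theta)=c_{\rm out}/c_{\rm in}$.

Let $u$ be the curve through $Vf(0)$ given by a relative-entropy minimizer. If $\tau$ is the marginal of $f(0)$, then
$$s(u)-s(f)\le E_R(\mathcal N(\tau))-E_R(\tau)+\ln(1+\eta)\le E_{R,A}(\mathcal N)+\eta .$$
Apply Lemma 1, take logarithms, divide by $\theta$, and let $\eta\to0$. ∎

### B. Application to secret key agreement

We use the purified protocols of [1]. Each LOCC step is an isometry $\sum_ya_y\otimes b_y\otimes|y\rangle$. Eve receives $y$ and the channel environments, and the parties keep their local shield systems. An $(n,K,\varepsilon)$ protocol ends in a state $\omega$ with fidelity at least $1-\varepsilon$ to a private state with $K$ key values. The capacities $P^{2\to2}_{\rm LOCC}$ and $\widetilde P^{2\to2}_{\rm LOCC}$ are defined as before.

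**Theorem 3.** *For every finite-dimensional bidirectional channel, an $(n,K,\varepsilon)$ LOCC-assisted protocol satisfies*
$$\ln K\le nE_{R,A}(\mathcal N)+\zeta_n .$$
*The exponential bound (12) holds with $\Delta=E_{R,A}(\mathcal N)$.*

**Proof.** The measure $\widetilde E_\alpha$ starts at zero and does not increase under the assisting channels. Data processing under the privacy test gives $\ln K\le\widetilde E_\alpha(\omega)+\lambda/\theta$ [18]. Applying Proposition 2 to each channel use gives (10) with $K$ in place of $M$ and $\delta=0$. Use (4) and Remark 2. ∎

**Corollary 1.** *For every such channel, $\widetilde P^{2\to2}_{\rm LOCC}(\mathcal N)\le\inf_k\frac1kE_{R,A}(\mathcal N^{\otimes k})\le E^{2\to2}_{\max}(\mathcal N)$.*

**Proof.** Running $k$ independent copies of a protocol gives an $(n,K^k,1-(1-\varepsilon)^k)$ protocol for $\mathcal N^{\otimes k}$. Theorem 3 then gives the first inequality.

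For the second, let $\sigma$ be optimal for $E_R(\rho)$. By [1], there is a separable state $\sigma'$ with $\mathcal N(\sigma)\le e^{E_{\max}^{2\to2}(\mathcal N)}\sigma'$. Data processing gives $D(\mathcal N(\rho)\|\sigma')\le E_R(\rho)+E_{\max}^{2\to2}(\mathcal N)$. ∎

As in (11), $E_{R,A}(\mathcal N^{\otimes k})\le D^{\rm reg}(\mathcal N^{\otimes k}\|\mathcal M)$ for every separable channel $\mathcal M$.

## V. Unitary and heralded interactions

### A. Strong converse property

**Definition 2.** A channel is *heralded* if it has Kraus operators $N_e=\bar N_e\otimes|e\rangle_{X_A}|e\rangle_{X_B}$, where $X_A$ is part of $A$ and $X_B$ is part of $B$. Its entangling power is
$$E^\uparrow(\mathcal N)=\sup_\psi\Big[\sum_ep_eS(\psi_e)-S(\psi)\Big],\qquad\sqrt{p_e}\,\psi_e=N_e\psi ,$$
where $\psi$ ranges over pure states of $L_AA'B'L_B$ and each $\psi_e$ is normalized.

Unitaries and isometries are heralded channels with a single outcome.

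**Theorem 4.** *The equalities (3) hold for every finite-dimensional heralded channel. Every $(n,K,\varepsilon)$ LOCC-assisted protocol satisfies $\ln K\le nE^\uparrow(\mathcal N)+\zeta_n$, and (12) holds with $\Delta=E^\uparrow(\mathcal N)$.*

**Proof.** Take $V=\sum_eN_e\otimes|e\rangle$, and fix the basis of outcomes in each of Eve's registers. Write $\chi=\sum_y\chi_y\otimes|y\rangle$, and regard $\chi_y$ as a matrix across the Alice–Bob cut. Define
$$\|\chi\|_+^2=\sum_y\|\chi_y\|_1^2,\qquad\text{so that}\qquad\|\chi\|_-^2=\sum_y\|\chi_y\|_\infty^2 .$$
These norms are local. Consider a unit vector with branch probabilities $p_y$ and Schmidt spectra $\mu_{yi}>0$. The curve
$$f(z)=\sum_{y,i}\sqrt{p_y}\,\mu_{yi}^{(1+z)/2}|v_{yi}\rangle|w_{yi}\rangle|y\rangle\tag{15}$$
through it is admissible. Its slope is the average entanglement of the branches. Hence $\Delta=E^\uparrow(\mathcal N)$.

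Let $T=\sum_ya_y\otimes b_y\otimes|y\rangle$ be an isometry. For a Schmidt decomposition $\phi=\sum_it_i\,v_i\otimes w_i$, the triangle inequality gives
$$\|T\phi\|_+\le\sum_it_i\Big(\sum_y\|a_yv_i\|^2\|b_yw_i\|^2\Big)^{1/2}=\sum_it_i .$$
Applying this in each branch shows that $\|T\|_+\le1$. Likewise, a privacy test satisfies $\|\Pi\phi\|\le K^{-1/2}\sum_it_i$, so $\|\Pi\chi\|^2\le\|\chi\|_+^2/K$. Proposition 1 now proves the converse for key. A maximally entangled state is private, so the converse also covers entanglement generation.

Achievability follows the argument of [2, 3]. Assume that $E^\uparrow>0$. If every $N_e$ were a product operator, we would have $\|V\|_+\le1$, and (6) and (7) would give $\Delta\le0$. So some $N_e$ is not a product. Inputs that are maximally entangled with local memories then yield positive average entanglement.

Choose $\psi$ with gain greater than $r>0$. By entanglement concentration and dilution [23], $km$ uses prepare $\psi^{\otimes m}$ with vanishing error, for some constant $k$. Each further round uses the channel on these $m$ copies. The parties know the outcomes, so they can concentrate, restore $\psi^{\otimes m}$, and keep $mr$ nats of entanglement. After $\ell$ rounds the rate is $\ell r/(k+\ell)$. Let $m\to\infty$ and then $\ell\to\infty$. ∎

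### B. Separations from earlier bounds

The first example concerns LOCC assistance.

**Proposition 3.** *For $q\ge2$, let $U=\sum_{x,y=1}^q\operatorname{sgn}(x-y+\frac12)|xy\rangle\langle xy|$, with associated channel $\mathcal U$. Then*
$$\widetilde P^{2\to2}_{\rm LOCC}(\mathcal U)\le4\ln(1+\sqrt2).$$
*In contrast, each of $R_{\max}^{2\to2}(\mathcal U)$, $E_{\max}^{2\to2}(\mathcal U)$, and $\frac1kD^{\rm reg}(\mathcal U^{\otimes k}\|\mathcal M)$ is at least $2\ln(\pi^{-1}\ln q)$. Here $k$ is arbitrary, and $\mathcal M$ is any completely positive map whose normalized Choi operator lies in $\mathrm{PPT}'$.*

These maps include all those in Remark 1 and all separable channels.

**Proof.** On coefficient matrices, $U$ multiplies the block $\psi_{xy}$ by $\operatorname{sgn}(x-y+\frac12)$. We recall the classical Schatten-norm estimate for this triangular multiplier [24]. Put
$$Z=\begin{pmatrix}0&\psi\\\psi^\dagger&0\end{pmatrix},\qquad Z'=\begin{pmatrix}0&-iU\psi\\i(U\psi)^\dagger&0\end{pmatrix}.$$
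Order the blocks by the numbers $x+\frac12$ and $y$. Then $Z+iZ'$ is strictly triangular, so $\operatorname{Tr}(Z+iZ')^4=0$. Taking real parts and using Hölder's inequality gives
$$\|Z\|_4^4+\|Z'\|_4^4\le6\|Z\|_4^2\|Z'\|_4^2.$$
Hence $\|U\psi\|_4\le(1+\sqrt2)\|\psi\|_4$.

Let $f,u$ be the curves (15) through a pure state $\psi$ and through $U\psi$. They satisfy $\|f(\frac12+it)\|_{4/3}=\|u(-\frac12+it)\|_4=1$. Since $U=U^\dagger$, the three-lines theorem gives $|[u,Uf](x)|\le(1+\sqrt2)^{2x}$ on $[0,\frac12]$. By (6), $E^\uparrow\le4\ln(1+\sqrt2)$, and Theorem 4 applies.

For the lower bounds we use a Hilbert matrix, as in [25]. The matrix $h_{xy}=(x-y+\frac12)^{-1}$ is Toeplitz with a symbol of modulus $\pi$, so $\|h\|\le\pi$. Each row has absolute sum at least $\ln q$, so $\Sigma:=\sum_{x,y}|h_{xy}|\ge q\ln q$.

Let $\mathcal M$ have Kraus operators $M_j$ and normalized Choi operator $J_{\mathcal M}$. Set
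$$b=\sum_j\Big|\sum_{x,y}h_{xy}\langle xy|M_j|xy\rangle\Big|^2,\qquad v=\sum_{x,y}h_{xy}|xx\rangle|yy\rangle.$$
Since $\|(|v\rangle\langle v|)^\Gamma\|=\|h\|^2$, we have $b/q^2=\langle v|J_{\mathcal M}|v\rangle\le\pi^2$.

Now use the input $\chi=\sum_{x,y}\sqrt{|h_{xy}|/\Sigma}\,|xy\rangle|xy\rangle_{\rm ref}$. The output of $\mathcal U$ is pure, so Jensen's inequality gives
$$D(\mathcal U(\chi)\|\mathcal M(\chi))\ge-\ln\langle U\chi|\mathcal M(\chi)|U\chi\rangle=\ln(\Sigma^2/b)\ge2\ln(\pi^{-1}\ln q).$$
For $k$ copies, replace $h$ by $h^{\otimes k}$.

Finally, $\langle v|J_{\mathcal U}|v\rangle=\Sigma^2/q^2$, so $R_{\max}(J_{\mathcal U})$ obeys the same lower bound. Both quantities in (1) are at least $R_{\max}(J_{\mathcal U})$ [1]. ∎

The second example concerns PPT assistance. It is a mixed-state analogue of the small incremental entangling theorem [26].

**Proposition 4.** *For a finite-dimensional bipartite Hamiltonian $H$ and $t\ge0$,*
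$$\widetilde Q^{2\to2}_{\rm PPT}(e^{-itH})\le R_A^\infty(e^{-itH})\le4\kappa t\|H\|.$$

**Proof.** Assume that $\|H\|=1$ and put $U=e^{-itH}$. Let $f,u$ be the admissible curves through $\psi$ and $U\psi$ for the Rains norm. The Schwarz–Pick lemma gives
$$|[u,f]'(0)|\le1-|\langle U\psi,\psi\rangle|^2\le t^2.$$
By (5) and (7), $|[u,(U-I)f]|\le2t$ on $|z|\le1/\kappa$. Its derivative at zero therefore has modulus at most $2\kappa t$. Equation (6) and Lemma 2 give $R_A^\infty(U)\le2t^2+4\kappa t$. Split the evolution into $j$ equal steps, add the increases, and let $j\to\infty$. ∎

Let $H$ be the swap of two $q$-dimensional systems, and let $t=1/q$. Proposition 4 gives the bound $(16+48\ln q)/q$, which tends to zero. The Schmidt coefficients of the Choi state sum to at least $\cos t+(q-q^{-1})\sin t$, so
$$R_{\max}^{2\to2}(e^{-itH})\ge2\ln\big[\cos t+(q-q^{-1})\sin t\big]\longrightarrow2\ln2 .$$
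The bound of [6] equals $R_{\max}^{2\to2}$ for unitaries, because the geometric Rényi divergence equals $D_{\max}$ when its first argument is pure.

## VI. Discussion

We have shown that two amortized relative entropies are exponential strong converse rates for all finite-dimensional bidirectional channels. We also proved the strong converse property in two settings: every such channel under assistance of vanishing excess, and heralded channels under LOCC.

The strong converse property for general noisy channels under LOCC or PPT assistance is not proved here. In fact, $R_A^\infty$ can exceed the PPT-assisted capacity. For a channel that prepares a fixed state it equals the regularized Rains bound, which Lami [12] showed is not always achievable. We also do not know whether $R_A^\infty$ can lie strictly below the divergence bound (11) optimized over all $k$ and $\mathcal M$. Proposition 3 gives such a separation only for the LOCC capacities.

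Unlike $R_{\max}^{2\to2}$, the new bounds involve unbounded memories, and we have no general algorithm for them. For secret key, it remains to decide whether the amortized *regularized* relative entropy of entanglement, used as a weak converse in [27], is a strong converse rate for every bidirectional channel.

## Appendix: Slope of the Rains norm

**Proof of Lemma 2.** *Tensor products.* The Rains norm is submultiplicative because $W$ is. Regard vectors as matrices from Eve's space to the parties' space. The unit ball is then $\{\sigma^{1/2}C:\sigma\in\mathrm{PPT}',\ \|C\|\le1\}$. Therefore a vector $\phi$ with marginal $\tau$ satisfies
$$\|\phi\|_-^2=\max_{\sigma\in\mathrm{PPT}'}F(\tau,\sigma).$$
Alberti's formula [28] states that $2\sqrt{F(\tau,\sigma)}=\inf_{Y>0}(\operatorname{Tr}\tau Y^{-1}+\operatorname{Tr}\sigma Y)$. The minimax theorem and rescaling of $Y$ give
$$\|\phi\|_-^2=\inf_{Y>0}\operatorname{Tr}[\tau Y^{-1}]\,w(Y),\qquad w(Y)=\max_{\sigma\in\mathrm{PPT}'}\operatorname{Tr}\sigma Y=\min_{Z\ge Y}\|Z^\Gamma\|.$$
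The last equality is semidefinite duality. It shows that $w$ is submultiplicative, as observed in [20], and hence so is $\|\cdot\|_-$. Tensor products of admissible curves are thus admissible, and $s$ is additive.

*The inequality $s\le R^\infty$.* Let $f$ be the admissible curve through $\psi$, and write $s=s(\psi)$. Let $\sigma$ be optimal for $R(\rho)$. Put $k(z)=\sigma^{z/2}\rho^{-z/2}\psi$, with powers taken on supports. Then $\|k(it)\|=1$, $\|k(1+it)\|_+\le1$, and $s(k)=R(\rho)$.

The function $[f,k]$ is bounded by one on $0\le\operatorname{Re}z<1$ and equals one at zero. By (6), $s\le R(\rho)$. Additivity gives $s\le R^\infty(\rho)$.

*The inequality $s\ge R^\infty$.* Fix $\eta>0$ and define
$$\gamma(t)=\frac{\sin^2t}{\pi t^2},\qquad P_m(z)=e^{msz/2}f(z)^{\otimes m},\qquad\psi_m=\int\gamma(t)P_m\Big(\frac{it}{\eta m}\Big)dt .$$
Differentiating $[f,f]\equiv1$ shows that $\langle\psi,f'(0)\rangle$ is real, so it equals $-s/2$. For fixed $t$, it follows that
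$$\big\langle\psi^{\otimes m},P_m\big(it/(\eta m)\big)\big\rangle=(1+O(m^{-2}))^m\to1.$$
Also $\int\gamma=1$ and $\|P_m(iy)\|\le1$. Dominated convergence gives $\|\psi_m-\psi^{\otimes m}\|\to0$.

The function $\gamma$ is entire, and $\int|\gamma(t+iy)|dt\le\cosh^2y/|y|\le e^{2|y|}$ for $|y|\ge1$. Shift the contour to $\operatorname{Im}t=\mp\eta m$, reaching the boundary by dominated convergence. For $\eta m\ge1$, this gives
$$\|\psi_m\|_\pm\le e^{m(\pm s/2+2\eta)}.$$
For large $m$, the normalized marginal $\rho_m$ of $\psi_m$ therefore satisfies
$$W(\rho_m)\le2e^{m(s+4\eta)},\qquad\max_{\sigma\in\mathrm{PPT}'}F(\rho_m,\sigma)\le2e^{-m(s-4\eta)}.\tag{16}$$
Asymptotic continuity [29, Lemma 7] gives $|R(\rho_m)-R(\rho^{\otimes m})|=o(m)$. Since $R\le\ln W$, we obtain $R^\infty(\rho)\le s+4\eta$. Letting $\eta\to0$ proves $s=R^\infty(\rho)$. Additivity and (ii) follow.

*Positivity and tests.* The inequality $D\ge-\ln F$ and submultiplicativity give $R^\infty(\rho)\ge-\ln\|\psi\|_-^2$. This is positive unless $\rho\in\mathrm{PPT}'$, which completes (i).

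For positive operators $X,Y$, some test $\Lambda$ satisfies $\operatorname{Tr}(I-\Lambda)X+\operatorname{Tr}\Lambda Y\le\sqrt{F(X,Y)}$ [30]. Take $X=\rho_m$ and $Y=e^{mr}\sigma$, with $r<s-4\eta$. By (16), the right side tends to zero uniformly over $\sigma\in\mathrm{PPT}'$. The minimax theorem supplies a single test for all $\sigma$, proving (iii). ∎
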